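# Nearly optimal communication for distributed online convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $\log^2T$, how many messages $k$ sites need in order to learn as well as a single machine in online convex optimization. For $T$ rounds of oblivious Lipschitz convex losses in dimension $d$, we give an algorithm with expected regret $O(\sqrt T)$ that sends $O(\sqrt{dkT}\log^2T)$ messages of $O(d)$ numbers each. Conversely, $\Omega(\min\{T,\sqrt{dkT}\})$ messages of any length are needed to improve by more than a constant factor on the regret $O(\sqrt{kT})$, which requires no communication. For linear losses on a ball the factor $\sqrt d$ disappears. Thus convex losses need more communication than linear losses, although their minimax regret has the same order.

## 1 Introduction

We study online convex optimization by $k$ sites that are connected to a coordinator. In each round $t=1,\dots,T$ one site is activated and plays a point $y_t$ from a convex set $X\subset\mathbb R^d$. This site, and no other, then observes a convex loss function $f_t$. An adversary chooses the sites and the losses. The sites are judged together, by their regret
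$$R=\sum_{t=1}^Tf_t(y_t)-\min_{u\in X}\sum_{t=1}^Tf_t(u).$$

Each site sees only a part of the data, and a trend that is clear in the whole sequence may be invisible in every part. The sites can share their observations, but we would like the total number $C$ of messages to be small. The question is how large $C$ must be for the system to have the regret of a single learner that sees everything.

### 1.1 Previous results

Online gradient descent (Zinkevich, 2003) gives two baselines. Run at the coordinator, it achieves the optimal regret,
$$R=O(\sqrt T),\qquad C=O(T).$$
Run separately at each site, it achieves
$$R=O(\sqrt{kT}),\qquad C=0.$$
For smooth i.i.d. losses, mini-batching keeps the optimal regret with little communication (Dekel et al., 2012). For adversarial losses, batches of length $b$ give regret $O(\sqrt{bT})$ with $O(kT/b)$ messages. This is never better than both baselines.

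Kanade, Liu and Radunović (2012) introduced the model for prediction with $n$ experts. Against an oblivious adversary, for $T\ge2k^{2.3}$ and $0<\epsilon<1/5$, they obtained
$$\mathbb E R=O\Big(\log n\,\sqrt{k^{5(1+\epsilon)/6}\,T}\Big),\qquad \mathbb E C=O(T/k^\epsilon).$$
They asked for the true trade-off, and in particular whether regret below $\sqrt{kT}$ is possible with $T^{1-\delta}f(k)$ messages.

Convex losses can be reduced to experts by discretization, with $\log n$ of order $d\log T$. The messages then have exponential length, and the resulting regret bound is of order $\sqrt{dT\log T}$ at best. To our knowledge, the communication needed for regret $O(\sqrt T)$ with convex losses has been open.

### 1.2 Summary of new results

We show that there is a threshold at about $\min\{T,\sqrt{dkT}\}$ messages. Below a small constant times this number, every algorithm has regret $\Omega(\sqrt{kT})$. A factor $\log^2T$ above it, our algorithm achieves
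$$\mathbb E R=O(\sqrt T),\qquad \mathbb E C=O(\sqrt{dkT}\log^2T).$$
The regret bound contains no logarithm and does not depend on $d$ or $k$.

The dependence of the communication on $d$ may be unexpected. Linear losses are usually the hardest case of online convex optimization, and for linear losses on a ball we show that $O(\sqrt{kT}\log^2T)$ messages suffice in every dimension. The difference comes from negative regret. Silent sites fall behind when the gradients have a short-lived trend. With linear losses, sites that occasionally communicate can follow such a trend far enough to make up for many missed ones. A convex loss may become flat after a short distance, and then there is little to gain.

Our lower bound uses losses of this kind. Our upper bound rests on a dichotomy. We try to follow a trend for a constant fraction of a standard deviation of an exponential weights distribution. Either this produces the gain that the linearized losses promise, or it reveals curvature. Curvature yields a cutting plane, which lowers the potential of the exponential weights by more than the gain that was lost.

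## 2 Definitions and statement of results

### 2.1 The distributed model

Let $X$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^d$ with nonempty interior. Each loss $f_t:X\to\mathbb R$ is convex and has at every $y\in X$ a designated subgradient with $\|\nabla f_t(y)\|\le1$. An *input* is a sequence of sites $i_t$ and losses $f_t$. It is fixed before the first round, so the adversary is oblivious.

> For $t=1,\dots,T$:
> 1. Site $i_t$ is activated. Messages may be exchanged. Then site $i_t$ plays $y_t\in X$.
> 2. Site $i_t$ observes $f_t$. Further messages may be exchanged.

A message travels between the coordinator and one site and arrives immediately. A broadcast therefore costs $k$ messages. All nodes know $X$, $k$, $T$ and the current round $t$, and they share a random seed. We assume $T\ge\max\{k,3\}$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

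### 2.2 Results

The lower bound places no restriction on the length of messages.

**Theorem 1.** *Let $X$ be the unit ball and let $J\ge1$ be an integer. If an algorithm satisfies $\mathbb ER\le4^{-J}\sqrt{kT}$ on every input, then on some input*
$$\mathbb EC\ge\tfrac1{80}\min\{T,\sqrt{JdkT}\}.$$

The case $J=1$ gives the threshold described above. For regret $O(\sqrt T)$ and large $k$, the bound becomes $\Omega(\min\{T,\sqrt{dkT\log k}\})$.

The upper bound is achieved by the algorithm GOC (Gain Or Cut) of Section 3.

**Theorem 2.** *For every $X$, $k$ and $T$, algorithm GOC satisfies on every input*
$$\mathbb ER=O(\sqrt T),\qquad \mathbb EC=O\big(\min\{T,\sqrt{dkT}\log^2T\}\big).$$
*Each message consists of $O(d)$ real numbers, and each loss is accessed only through two subgradients.*

**Theorem 3.** *If $X$ is the unit ball and the losses are linear, then a variant of GOC satisfies $\mathbb ER=O(\sqrt T)$ and $\mathbb EC=O(\sqrt{kT}\log^2T)$ in every dimension.*

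**Remark.** We do not close the logarithmic gap between Theorems 1 and 2. We count messages and not computation: the coordinator uses the exact mean and covariance of a log-concave distribution. The common round counter is also used by Kanade et al. (2012). They can simulate it with extra messages in each block, but this would be too expensive for our short blocks.

### 2.3 Comparison with related work

The closest work is that of Kanade et al. (2012). Their algorithm communicates fully in randomly chosen blocks and uses the gains in these blocks to offset regret in the others. We use the same principle. We choose the blocks by tests that depend on the data, and we also have to pay for curvature. Two experts correspond to $d=1$, where Theorem 2 answers their question with any $\delta<1/2$.

Lazy algorithms change their decision rarely (Geulen et al., 2010; Sherman and Koren, 2021). For convex losses, Agarwal et al. (2024) obtain regret $\tilde O(\sqrt T)$ with $\tilde O(\sqrt{dT})$ switches by sampling from strongly log-concave exponential weights. These algorithms see all losses in one place. Even if the losses were collected for free, broadcasting the switches would cost $\tilde O(k\sqrt{dT})$ messages.

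Cesa-Bianchi et al. (2020) and van der Hoeven et al. (2022) study agents on a graph that communicate in every round. Patel et al. (2023) show that collaboration on a fixed schedule does not help with gradient feedback against an adaptive adversary. Jia et al. (2024) and Woodruff and Zhou (2026) consider finitely many experts whose loss in each round is spread over all servers.

Several of our tools are known. Auer and Chiang (2016) let accumulated negative regret pay for less frequent testing of bandit arms, and they prove a lower bound with phases that grow so quickly that earlier gains cannot compensate a later loss. We use both devices. Negative regret also pays for exploration in Qian and Wei (2026) and Zhang (2026). We further use continuous exponential weights with a Gaussian prior (see van der Hoeven et al., 2018), a growing temperature as in AdaHedge (de Rooij et al., 2014), and distributed threshold counting (Cormode et al., 2011). Our cuts are a soft version of those in the center of gravity method (Levin, 1965).

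### 2.4 Proof sketch of the lower bound (Theorem 1)

The full proof is in Appendix B. We divide time into blocks in which each site is activated once. All losses in a block equal $(\gamma-\theta y_a)_+$, where $\gamma=1/\sqrt d$, $a$ is a coordinate and $\theta$ is a fresh random sign. A site that receives no message in the block has expected loss at least $\gamma$. A message saves at most $2\gamma$, because the loss is flat beyond the kink.

If each coordinate is used in $T/(dk)$ blocks, then the best point in $\{\pm\gamma\}^d$ saves about $\gamma\sqrt{dkT}=\sqrt{kT}$. Matching it takes about $\sqrt{dkT}$ messages. Repeating the construction in $J$ phases with geometrically growing losses gives the additional factor $\sqrt J$.

## 3 The GOC algorithm

We first describe the algorithm as if the coordinator could see all gradients, and call this the *ideal run*. Section 3.1 shows how to reproduce it with few messages. The parameters $\Lambda,\sigma,\tau_1,h_0,r,L,\alpha$ are set in Section 3.2.

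The algorithm maintains a concave function $S$, where $S(u)$ bounds the regret against $u$ so far, and a temperature $\tau$. Let $\mu_0$ be the distribution on $X$ with density proportional to $e^{-\Lambda\|u\|^2/2}$.

Time is divided into *epochs*. An epoch uses the distribution $\mu$ with $d\mu\propto e^{S/\tau}d\mu_0$, its mean $x$ and its covariance matrix $\Sigma$. Within the epoch we write
$$\langle a,b\rangle=a^\top\Sigma b,\qquad |a|=\sqrt{\langle a,a\rangle},$$
and we keep $a\cdot b$ and $\|a\|$ for the Euclidean product and norm. An epoch is divided into *blocks* of $k$ rounds, of which the last may be shorter. It is also divided into *pieces*, which are intervals on which the played point is constant.

---

**Algorithm GOC**

**Initialization:** $S=0$ and $\tau=\tau_1$.

1. *Start an epoch.* Compute $x$ and $\Sigma$. Set $w=\alpha\tau$ and $Z=0$. Set the counter of each site to $0$.

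2. *Start a block.* Draw $h$ and $h'$ independently and uniformly from $(0,w)$.

3. *For each of the next $k$ rounds $t$:*

   (a) Play $y_t=x-\Sigma z_t$ with $z_t=Z+\zeta_t$. Here
   $$\zeta_t=\frac{900\alpha}{h}(D_{t-1}-D_s)$$
   if the block was opened in a round $s<t$, $h\ge h_0$, and $|D_{t'}-D_s|<h$ for all $s\le t'<t$. Otherwise $\zeta_t=0$.

   (b) Let $g_t=\nabla f_t(x)$, $v_t=\nabla f_t(y_t)-g_t$ and $\beta_t=v_t\cdot(y_t-x)$. Let $D_t$ be the sum of the $g_{t'}$ in the current block up to round $t$.

   (c) If $|D_t|\ge h$ for the first time in this block, the block becomes *open*. If the block is open, the current piece ends with round $t$.

   (d) Site $i_t$ adds $\beta_t$ to its counter. If the counter is at least $r\tau/k$, the site *reports* its value and resets it to $0$.

   (e) Go to Step 5 if $|D_t|\ge h'$, or if the reports of this epoch sum to at least $r\tau$, or if $t=T$.

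4. *End the block.* If it is the $L$-th open block of the epoch, go to Step 5. Otherwise, if it is open, add $24\alpha D_t/m$ to $Z$, where $t$ is its last round and $m$ is the maximum of $|D_{t'}|$ over the block. Go to Step 2.

5. *End the epoch and the current piece.* For each piece $P$ let $y_P$ be the played point and $v_P=\sum_{t\in P}v_t$. With all sums taken over the epoch, let
   $$G=\sum_tg_t,\qquad \Gamma=\sum_t\langle g_t,z_t\rangle,\qquad B=\sum_t\beta_t,$$
   $$Q(u)=\sum_P\big(v_P\cdot(u-y_P)\big)_+,\qquad \kappa=B+\alpha\sum_{\text{open blocks}}h .$$
   Update
   $$S(u)\leftarrow S(u)-\Gamma+B-G\cdot(u-x)-Q(u),\qquad \tau\leftarrow\tau+\frac{\kappa}{2\Lambda}.$$
   If rounds remain, go to Step 1.

---

Playing the mean $x$ for a whole epoch would cost regret of order $|G|^2/\tau$. The displacement in **Step 3.a** is chosen so that its gain $\Gamma$ on the linearized losses covers this cost in expectation. It has two parts. The vector $Z$, changed in **Step 4**, is an unbiased estimate of $24/\tau$ times the gradient sum of the earlier blocks, and it changes only after open blocks. The vector $\zeta_t$ follows the trend inside an open block.

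The threshold $h'$ in **Step 3.e** ends the epoch before $G$ or $Z$ becomes large. It is independent of $h$ so that it does not bias $Z$.

On the true losses, the displacement can gain less than $\Gamma$, by at most $B$. **Step 3.d** keeps $B$ small compared with $\tau$, and the cuts $Q$ in **Step 5** pay for it. What is left of the gains and the cuts pays for raising the temperature, which makes later communication less likely.

### 3.1 Tests for detecting large gradient sums

At the start of an epoch the coordinator broadcasts $x$ and $\tau$. After each change of $Z$ it broadcasts the default point $x-\Sigma Z$. The sites obtain the block boundaries from the round counter and the thresholds from the shared seed. Each site keeps its own share of the sums of $g_t$ and $v_t$ over the current block and the current piece.

Let $H=\min\{h,h'\}$. Until $|D_t|$ reaches $H$, the sites only play the default point and report their counters. We will see that $|g_t|\le\sigma$, so nothing needs to be tested if $H>k\sigma$. Otherwise the active site sends $g_t$ to the coordinator, independently in each round, with probability
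$$\rho=\min\{1,\,35Lh_0^2/H^2\}.$$
Let $\hat D_t$ be the sum of the gradients sampled in this block, divided by $\rho$. The coordinator raises an *alarm* in the first round with $|\hat D_t|\ge H/2$.

On an alarm the coordinator polls all sites and learns $D_t$. For the rest of the block, each active site asks it for $y_t$ and returns $g_t$ and $v_t$. The coordinator executes the algorithm on the presumption that $|D_t|<H$ before the alarm, and it computes $m$ from the rounds since the alarm, including the alarm round. It polls the sites again when a block is opened and when an epoch ends. In this way it learns the sums of $g_t$ and $v_t$ over every piece, and these determine $G$, $\Gamma$, $B$ and $Q$.

An epoch has at most $k$ reports. Hence
$$C\le\#\text{samples}+O(k)\cdot(\#\text{alarms}+\#\text{epochs}).\tag{1}$$

### 3.2 Choice of parameters

We have not tried to optimize the constants. We set
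$$\Lambda=d\log T,\qquad \sigma=\Lambda^{-1/2},\qquad \tau_1=\frac{\sqrt T}{\Lambda},\qquad h_0=\sigma\sqrt k,$$
$$r=\frac1{4000},\qquad L=\lceil5\log T\rceil,\qquad \alpha=\frac r{1000L},\qquad V=\frac{\Lambda\log T}{\alpha^2}.$$
We will prove $\mathbb EC=O(\min\{T,\sqrt{VkT}\})$, which is the bound in Theorem 2. If $kV>T$, then GOC simply runs gradient descent at the coordinator, and the theorem holds. From now on we assume $kV\le T$. Since $\tau\ge\tau_1$, this gives
$$\frac{h_0}{w}\le\sqrt{\frac{kV}{T\log T}}\le1,\qquad\text{so that}\qquad \sigma\le h_0\le w=\alpha\tau.\tag{2}$$

## 4 Preliminaries for the analysis of GOC

The inequalities we need for vector sums and log-concave distributions are collected in Appendix A. We use the potential
$$\Psi=\Phi(S,\tau)+2\Lambda\tau,\qquad \Phi(S,\tau)=\tau\log\int e^{S/\tau}d\mu_0 .$$
Initially $\Psi=2\sqrt T$. By monotonicity of $L^p$ norms, $\Phi$ is non-increasing in $\tau$. Since $Q$ is convex, $S$ stays concave and $\mu$ is log-concave.

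**Lemma 4.**

(a) *In every round $|g_t|\le\sigma$, $|z_t|\le r$, $y_t\in X$ and $0\le\beta_t\le2\sigma r$. In every epoch $B\le3r\tau$, $\kappa\le\tau$, and $\kappa$ is at most the length of the epoch.*

(b) *After the last epoch, $R\le\Psi+6$.*

(c) *An epoch with $|G|\le\tau/4$ increases $\Psi$ by at most $-\Gamma+12|G|^2/\tau-2B+\kappa$.*

**Proof.** (a) Lemma 12 gives $\Sigma\preceq\sigma^2I$, so $|g_t|\le\sigma$ and $|v_t|\le2\sigma$. The vector $Z$ is a sum of fewer than $L$ vectors of norm at most $24\alpha$, and $|\zeta_t|\le900\alpha$. Thus $|z_t|\le r$.

If $y_t\notin X$, then by separation and Lemma 11 there is a vector $a\ne0$ with
$$a\cdot(y_t-x)>\max_{u\in X}a\cdot(u-x)\ge\mathbb E_\mu\big(a\cdot(u-x)\big)_+\ge|a|/8 .$$
This contradicts $a\cdot(y_t-x)=-\langle a,z_t\rangle\le r|a|$.

Monotonicity of subgradients gives $\beta_t\ge0$, and $\beta_t=-\langle v_t,z_t\rangle\le2\sigma r\le r\tau$ by (2). Before the last round of an epoch, the reports sum to less than $r\tau$, and so do the counters. Hence $B\le3r\tau$ and $\kappa\le3r\tau+\alpha Lw\le\tau$. In an open block, $h$ is at most $\sigma$ times the length of the block. Since $(\alpha+2r)\sigma\le1$, the last claim follows.

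(b) The function $e_t(u)=f_t(u)-f_t(x)-g_t\cdot(u-x)$ is convex and nonnegative, and $v_t$ is a subgradient of it at $y_t$. So $e_t(u)\ge v_t\cdot(u-y_t)$. Summing over a piece and using $e_t\ge0$ again, we get $\sum_{t\in P}e_t(u)\ge(v_P\cdot(u-y_P))_+$. Furthermore,
$$f_t(y_t)-f_t(x)\le\nabla f_t(y_t)\cdot(y_t-x)=-\langle g_t,z_t\rangle+\beta_t .$$
Therefore the regret of an epoch against $u$ is at most $-\Gamma+B-G\cdot(u-x)-Q(u)$, and at the end $R\le\max_uS(u)$.

Fix $u\in X$ and let $X_u=(1-1/T)u+X/T\subseteq X$. Since $S$ is $3T$-Lipschitz, $S\ge S(u)-6$ on $X_u$. Also $\mu_0(X_u)\ge T^{-d}e^{-\Lambda/2}\ge e^{-2\Lambda}$. Hence $\Phi(S,\tau)\ge S(u)-6-2\Lambda\tau$.

(c) Raising the temperature adds at most $\kappa$ to $\Psi$. By the Cauchy–Schwarz inequality, the update of $S$ adds at most
$$-\Gamma+B+\frac\tau2\log\mathbb E_\mu e^{-2G\cdot(u-x)/\tau}+\frac\tau2\log\mathbb E_\mu e^{-2Q/\tau}.$$
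By Lemma 11 the third term is at most $12|G|^2/\tau$. It remains to show that the last term is at most $-3B$. This is clear for $B=0$, so let $B>0$.

Put $b_P=\sum_{t\in P}\beta_t$ and $\ell=\sum_P|v_P|$. Then $0\le b_P\le r|v_P|$, so $B\le r\ell$, and
$$Q(u)=\sum_P\big(v_P\cdot(u-x)-b_P\big)_+ .$$
Lemma 11 gives $\mathbb E_\mu Q\ge(1/8-r)\ell\ge\ell/10$. Minkowski's inequality gives $\mathbb E_\mu Q^2\le\ell^2$. Let $Y=(60B/\ell)\,Q/\tau$. Then $0\le Y\le Q/\tau$, and using $B\le3r\tau$,
$$\mathbb E_\mu Y\ge6B/\tau,\qquad \mathbb E_\mu Y^2\le3600B^2/\tau^2\le3B/\tau .$$
Thus $\mathbb E_\mu e^{-2Q/\tau}\le1-2\mathbb E_\mu Y+2\mathbb E_\mu Y^2\le1-6B/\tau$, as required. ∎

The next lemma allows us to analyze only the ideal run.

**Lemma 5.** *With probability at least $1-2T^{-4}$, the implementation of Section 3.1 reproduces the ideal run, and an alarm occurs only in blocks in which $|D_t|\ge H/4$ for some $t$.*

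**Proof.** Attach the sampling coins to the ideal run. Consider a block with $H\le k\sigma$, and condition on the past and on $H$. The vectors $\nabla f_t(x)$ of the next $k$ rounds are then fixed. If $\rho=1$, then $\hat D_t=D_t$. Otherwise $\hat D_t-D_t$ is a sum of independent centered vectors of norm at most $\sigma/\rho$, whose second moments sum to at most $h_0^2/\rho$. By Lemma 10 and $\sigma H\le h_0^2$,
$$\mathbb P\Big\{\max_t|\hat D_t-D_t|\ge H/4\Big\}\le2\exp\Big(-\frac{\rho H^2}{35h_0^2}\Big)=2e^{-L}\le2T^{-5}.$$
There are at most $T$ blocks. Suppose that all errors are below $H/4$. Then $|D_t|<H$ before an alarm, so the presumption of the coordinator is correct, and so is its value of $m$ in an open block. In the round of an alarm, $|D_t|\ge H/4$. ∎

The bound $|z_t|\le r$ holds in the implementation even if a test fails. So the implementation always plays in $X$ and has $|R|\le2T$ and $C=O(kT)$. Failed tests therefore contribute $O(1)$ to both expectations. Below we consider the ideal run, and $N$ denotes its total number of blocks.

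## 5 Analysis of the regret of GOC

We fix an epoch and condition on the history before it. Since the adversary is oblivious, the vectors $g_t=\nabla f_t(x)$ are now fixed for all future rounds.

The difficulty is that the reports depend on the displacements. Ending an epoch because of the reports can therefore bias the gain. We first analyze a run without this rule, and then charge the bias to $B$.

### 5.1 Bounding the gain of an epoch

The *free run* executes Steps 2–4 with the same $x,\Sigma,\tau$ and thresholds, but ignores the reports and the limit of $L$ open blocks. It ends in the first round $\nu$ in which $|D_\nu|\ge h'$ or $\nu=T$. Its vectors $z_t$ depend only on the $g_t$ and the thresholds, so it is well defined without playing any points. The actual epoch agrees with it until the actual last round $e\le\nu$.

Consider a round $t\le\nu$, and let $b$ range over the blocks begun by then. Let $Z_b$ and $h_b$ be the values of $Z$ and $h$ during block $b$. Counting only rounds up to $t$, let $\Delta_b$ be the gradient sum of block $b$, let $m_b$ be the maximum of $|D_{t'}|$ in it, and let $G_t=\sum_b\Delta_b$. Define
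$$\varphi(h,m)=450\alpha\big(h\,\mathbb 1\{3h\le m\}-h_0\mathbb 1\{h\le m\}\big)-\alpha h\,\mathbb 1\{h\le m\},$$
$$A_t=\frac{450h_0}{\tau}\sum_b\min\{m_b,9h_0\},$$
$$W_t=\sum_b\big(\langle Z_b,\Delta_b\rangle+\varphi(h_b,m_b)\big)-\frac{12|G_t|^2}\tau+A_t .$$

**Lemma 6.**

(a) $\Gamma-(\kappa-B)-12|G|^2/\tau\ge W_e-A_e$.

(b) $\mathbb EW_\nu\ge0$.

**Proof.** (a) We have $\Gamma=\sum_b\langle Z_b,\Delta_b\rangle+\sum_t\langle g_t,\zeta_t\rangle$ and $\kappa-B=\alpha\sum_bh_b\mathbb 1\{h_b\le m_b\}$. It suffices to show for each block that
$$\sum_t\langle g_t,\zeta_t\rangle\ge450\alpha\big(h\,\mathbb 1\{3h\le m\}-h_0\mathbb 1\{h\le m\}\big).\tag{3}$$
If the block is not open or if $h<h_0$, then the left side is zero and the right side is not positive.

Otherwise let $s$ be the opening round. Let $s'$ be the first later round of the block with $|D_{s'}-D_s|\ge h$, or the last round of the block if there is none. The left side of (3) equals
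$$\frac{450\alpha}h\Big(|D_{s'}-D_s|^2-\sum_{t=s+1}^{s'}|g_t|^2\Big)\ge450\alpha\Big(\frac{|D_{s'}-D_s|^2}h-h_0\Big),$$
where we used $k\sigma^2=h_0^2\le hh_0$. Since $|D_s|\le h+\sigma\le2h$, the condition $m\ge3h$ implies $|D_{s'}-D_s|\ge h$. This proves (3).

(b) Condition on all thresholds $h'$. This fixes $\nu$ and all $\Delta_b$ and $m_b$, while the $h_b$ remain independent and uniform on $(0,w)$.

Every block $a$ except the last has $m_a<w$. It is open with probability $m_a/w$, so its expected contribution to $Z$ is $24\Delta_a/\tau$. Therefore
$$\mathbb E\sum_b\langle Z_b,\Delta_b\rangle=\frac{24}\tau\sum_{a<b}\langle\Delta_a,\Delta_b\rangle\ge\frac{12}\tau\Big(|G_\nu|^2-\sum_bm_b^2\Big).\tag{4}$$
Every block, including the last, has $m=m_b\le w+\sigma\le2w$. Using $\alpha/w=1/\tau$, we get
$$\mathbb E\varphi(h,m)\ge\frac{450}\tau\Big(\frac{m^2}{18}-h_0m\Big)-\frac{m^2}{2\tau}.$$
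Since $h_0m\le m^2/36+h_0\min\{m,9h_0\}$, this implies
$$\mathbb E\varphi(h,m)\ge\frac{12m^2}\tau-\frac{450h_0}\tau\min\{m,9h_0\}.$$
Summing over the blocks and adding (4) proves the claim. ∎

### 5.2 Paying for an early end of the epoch

**Lemma 7.** *We always have $|W_\nu|=O(T^2)$. With probability at least $1-2T^{-3}$, fewer than $L$ open blocks precede the last block of the free run, and for all $t\le\nu$,*
$$|G_t|\le\tau/4,\qquad |W_t|\le r\tau/2 .$$

**Proof.** The first claim follows from $|Z_b|\le24\alpha T$, $\sum_bm_b\le\sigma T$, $\sigma\le1$, $h_0\le\sqrt T$ and (2).

Let $\bar m_b$ be the maximum of $|D_t|$ over all rounds that block $b$ would have without stopping, and let $p_b=\min\{1,\bar m_b/w\}$. These numbers are fixed. The products
$$\prod_{a\le b}\mathbb 1\{h'_a>\bar m_a\}\,2^{\mathbb 1\{h_a\le\bar m_a\}}\qquad\text{and}\qquad\prod_{a\le b}\mathbb 1\{h'_a>\bar m_a\}\,e^{p_a}$$
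are nonnegative supermartingales, because $(1-p)(1+p)\le1$ and $(1-p)e^p\le1$. We apply the maximal inequality to both. With probability at least $1-2^{-L}-e^{-L}\ge1-2T^{-3}$, the blocks before the last include fewer than $L$ open blocks and satisfy $\sum_b m_b\le Lw$.

On this event there are at most $L$ open blocks in total, and $\sum_bm_b\le2Lw$ at every time $t\le\nu$. Hence $|G_t|\le2\alpha L\tau\le\tau/4$. Each of $|\sum_b\langle Z_b,\Delta_b\rangle|$ and $12|G_t|^2/\tau$ is at most $48\alpha^2L^2\tau$. Since $h,h_0\le w$, we also have $\sum_b|\varphi(h_b,m_b)|\le451\alpha^2L\tau$ and $A_t\le900\alpha^2L\tau$. Altogether $|W_t|\le1500\alpha^2L^2\tau\le r\tau/2$. ∎

**Lemma 8.** $\mathbb ER\le2\sqrt T+4050\,k\,\mathbb EN/\sqrt T+O(1)$.

**Proof.** Let $\Psi$ and $\Psi'$ be the potential before and after the fixed epoch. On the event of Lemma 7, Lemmas 4(c) and 6(a) give
$$\Psi'-\Psi\le A_e-W_e-B .$$
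On this event, $e<\nu$ is possible only if the reports ended the epoch. In that case $B\ge r\tau\ge W_\nu-W_e$. So whether or not $e<\nu$,
$$\Psi'-\Psi\le A_e-W_\nu .$$
Outside the event, the same inequality holds with an additional $O(T^2)$. Indeed $|W_\nu|=O(T^2)$, an epoch raises $S$ by $O(T)$ at every point, and $\kappa\le T$.

Lemma 6(b) now gives $\mathbb E[\Psi'-\Psi]\le\mathbb EA_e+O(1/T)$. Each block of the actual epoch contributes at most $4050h_0^2/\tau_1=4050k/\sqrt T$ to $A_e$. We sum over the at most $T$ epochs and apply Lemma 4(b). ∎

## 6 The communication analysis

Blocks with large gradient sums cause alarms, but they also raise the temperature. Since the temperature cannot grow much, there cannot be many of them.

**Lemma 9.** *We have $\mathbb EN=O(T/k)$. The expected number of epochs, and the expected number of blocks in which $|D_t|$ reaches $H/4$, are both $O(\sqrt{VT/k})$.*

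**Proof.** By Lemma 4(a), the final temperature is at most $\tau_1+T/(2\Lambda)\le T\tau_1$. Since $\kappa\le\tau$ and $\Lambda\ge1$, an epoch raises $\log\tau$ by at least $\kappa/(4\Lambda\tau)$. Hence
$$\sum_{\text{epochs}}\kappa/\tau\le4\Lambda\log T.\tag{5}$$
An epoch ended by the reports has $\kappa\ge B\ge r\tau$. There are thus at most $4\Lambda\log T/r\le V$ such epochs.

For a block, let $m^*$ be the maximum of $|D_t|$ that it would reach if both of its thresholds were infinite. In that case it would end after $k$ rounds, in round $T$, or because of the reports. Put $\pi=\min\{1,m^*/w\}$. This number is determined by the history before the block.

The actual block agrees with this hypothetical one up to and including the first round with $|D_t|\ge H$. Given the history, $|D_t|$ therefore reaches $H$ with probability at most $2\pi$, and it reaches $H/4$ with probability at most $8\pi$. The block is opened whenever $h\le m^*$ and $h\le h'$. So its conditional expected contribution to the left side of (5) is at least
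$$\frac{\alpha w}\tau\int_0^\pi a(1-a)\,da\ge\frac{\alpha^2\pi^2}6 .$$
Thus $\mathbb E\sum_{\text{blocks}}\pi^2\le24V$, and the Cauchy–Schwarz inequality gives
$$\Pi:=\mathbb E\sum_{\text{blocks}}\pi\le5\sqrt{V\,\mathbb EN}.$$

Every epoch ends in round $T$, because of the reports, or in a block in which $|D_t|$ reached $H$. The expected number of epochs is therefore at most $1+V+2\Pi$. Only the last block of an epoch can be shorter than $k$ rounds. Using $1\le V\le T/k$, we obtain
$$\mathbb EN\le\frac Tk+1+V+2\Pi\le\frac{3T}k+10\sqrt{\frac Tk\,\mathbb EN}.$$
This implies $\mathbb EN\le110T/k$. Consequently $\Pi=O(\sqrt{VT/k})$, and the remaining claims follow. ∎

**Proof of Theorem 2.** Lemmas 5, 8 and 9 give $\mathbb ER=O(\sqrt T)$. By Lemmas 5 and 9, the alarms and epochs in (1) cost $O(\sqrt{VkT})$ messages in expectation.

It remains to count the samples. The density of $H$ is at most $2/w$. By (2), the conditional expected number of samples in a block is at most
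$$\frac{2k}w\int_0^\infty\min\Big\{1,\frac{35Lh_0^2}{a^2}\Big\}\,da=\frac{4k\sqrt{35L}\,h_0}w=O\Big(k\sqrt{kV/T}\Big).$$
Multiplying by $\mathbb EN=O(T/k)$ gives $O(\sqrt{VkT})$ again. Finally, $\sqrt{VkT}\le T$ and $V=O(d\log^4T)$. ∎

## Appendix A. Concentration inequalities

**Lemma 10** (Bernstein form of Pinelis, 1994, Theorem 3.4). *Let $Y_1,\dots,Y_n$ be independent centered random vectors in a Hilbert space, with $|Y_i|\le a$ and $\sum_i\mathbb E|Y_i|^2\le v$. Then for $s>0$,*
$$\mathbb P\Big\{\max_{j\le n}\Big|\sum_{i\le j}Y_i\Big|\ge s\Big\}\le2\exp\Big(-\frac{s^2}{2v+2as/3}\Big).$$

**Lemma 11.** *Let $u$ have a log-concave density with mean $x$ and covariance $\Sigma$, and let $|a|^2=a^\top\Sigma a$. Then $\mathbb E(a\cdot(u-x))_+\ge|a|/8$. If $|a|\le1/2$, then $\mathbb Ee^{a\cdot(u-x)}\le e^{6|a|^2}$.*

**Proof.** For $a\neq0$, the variable $\xi=a\cdot(u-x)/|a|$ has a log-concave density with mean $0$ and variance $1$. Such a density is at most $1$, and $\mathbb P\{|\xi|>s\}\le e^{1-s}$ (Lovász and Vempala, 2007, Section 5). The first fact gives $\mathbb E\xi_+=\frac12\mathbb E|\xi|\ge\frac12\int_0^{1/2}(1-2s)\,ds=\frac18$. The second gives $\mathbb E|\xi|^j\le e\,j!$. For $0\le\lambda\le1/2$ we get $\mathbb Ee^{\lambda\xi}\le1+e\sum_{j\ge2}\lambda^j\le1+6\lambda^2$. ∎

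**Lemma 12** (Brascamp and Lieb, 1976). *If a probability density on $\mathbb R^d$ is the product of $e^{-\Lambda\|u\|^2/2}$ and a log-concave function, then its covariance satisfies $\Sigma\preceq I/\Lambda$.*

## Appendix B. Proof of the lower bound (Theorem 1)

Assume first that $Jdk\le T$. Let
$$n=\Big\lfloor\frac T{Jdk}\Big\rfloor,\qquad \gamma=\frac1{\sqrt d},\qquad \varepsilon_j=4^{j-J}.$$
There are phases $j=1,\dots,J$. Each phase has $n$ blocks for each coordinate $a=1,\dots,d$. In a block the sites $1,\dots,k$ are activated in turn. All losses in a block of phase $j$ and coordinate $a$ equal
$$f(y)=\varepsilon_j(\gamma-\theta y_a)_+,$$
where $\theta$ is a uniform random sign, drawn independently for each block.

The random input $I_q$ consists of phases $1,\dots,q$, followed by zero losses. Let $C_j$ be the expected number of messages sent in phase $j$. It is the same for all inputs $I_q$ with $q\ge j$.

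*The loss of the algorithm.* Consider a round of phase $j$. Let $y^\circ$ be the point that the active site would play if it received no message between the start of the block and its play. If this cannot happen, put $y^\circ=0$. The site has observed no loss of this block, so $y^\circ$ is independent of $\theta$. Let $c$ be $y^\circ_a$ clipped to $[-\gamma,\gamma]$. Then
$$\min\{f(y^\circ),2\varepsilon_j\gamma\}=\varepsilon_j(\gamma-\theta c),$$
and this has mean $\varepsilon_j\gamma$. Since $f\ge0$, the expected loss in the round is at least $\varepsilon_j\gamma(1-2p)$, where $p$ is the probability that the site does receive such a message. Each message is counted for at most one round. So the expected loss in phase $j$ is at least $\varepsilon_j\gamma(ndk-2C_j)$.

*The loss of the comparator.* On $I_q$, let $\Theta_a$ be the sum of the $n$ signs of coordinate $a$ in phase $q$. Take $u_a=\gamma$ if $\Theta_a\ge0$ and $u_a=-\gamma$ otherwise, so that $\|u\|=1$. The expected loss of $u$ is $\varepsilon_j\gamma ndk$ in each phase $j<q$. In phase $q$ it is $\varepsilon_q\gamma\,dk\,(n-\mathbb E|\Theta_1|)$.

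From $\mathbb E\Theta_1^2=n$, $\mathbb E\Theta_1^4\le3n^2$ and Hölder's inequality we get $\mathbb E|\Theta_1|\ge\sqrt{n/3}$. Since $n\ge T/(2Jdk)$, this gives $dk\,\mathbb E|\Theta_1|\ge\sqrt{dkT/(6J)}$.

*Combining the phases.* The regret guarantee on $I_q$ implies
$$4^{-J}\sqrt{kT}\ge\gamma\Big(\varepsilon_q\sqrt{\frac{dkT}{6J}}-2\sum_{j\le q}\varepsilon_jC_j\Big).$$
We divide by $\gamma\varepsilon_q$ and sum over $q=1,\dots,J$. Using $\sum_q1/\varepsilon_q\le4^J/3$ and $\sum_{q\ge j}\varepsilon_j/\varepsilon_q\le4/3$, we obtain
$$\frac{\sqrt{dkT}}3\ge\sqrt{\frac{JdkT}6}-\frac83\sum_jC_j .$$
Hence $\sum_jC_j\ge\sqrt{JdkT}/40$. Some realization of $I_J$ therefore forces at least this many messages in expectation.

If $Jdk>T$, let $M=\lfloor T/k\rfloor$, $d'=\min\{d,M\}$ and $J'=\lfloor M/d'\rfloor$. Then $1\le J'\le J$ and $T/4\le J'd'k\le T$. The same construction with $d'$ coordinates and $J'$ phases forces at least $T/80$ messages. ∎

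## Appendix C. Proof of Theorem 3

For linear losses $v_t=0$. So $B=Q=0$, and $S$ is affine and $T$-Lipschitz. We set $\Lambda=\log T$ and keep the other definitions of Section 3.2. In place of exponential weights we use a self-concordant regularizer, as in Abernethy et al. (2008). On the open unit ball let
$$F(u)=-\log(1-\|u\|^2)+\frac\Lambda2\|u\|^2,\qquad \Phi(S,\tau)=\max_u\{S(u)-\tau F(u)\}.$$
In Step 1, let $x$ be the maximizer and $\Sigma=(\nabla^2F(x))^{-1}$. Then $\Phi(0,\tau)=0$, $\Phi$ is non-increasing in $\tau$, and raising $S$ by at most $c$ at every point raises $\Phi$ by at most $c$. Apart from these properties, the proof of Theorem 2 uses $\Phi$, $x$ and $\Sigma$ only through Lemma 4. We verify that lemma.

Write $\|a\|_x^2=a^\top\nabla^2F(x)a$. Since $F$ is self-concordant, every $u$ with $\|u-x\|_x<1$ lies in its domain, and every $u$ in its domain satisfies
$$F(u)\ge F(x)+\nabla F(x)\cdot(u-x)+\omega(\|u-x\|_x),\qquad\omega(s)=s-\log(1+s)$$
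(Nesterov, 2004, Theorems 4.1.5 and 4.1.7).

For (a), we have $\Sigma\preceq I/\Lambda$ and $\|y_t-x\|_x=|z_t|\le r$, so $y_t\in X$. The rest of the argument is unchanged.

For (b), we have $F((1-1/T)u)\le\log T+\Lambda/2\le2\Lambda$ for all $u\in X$. Hence $S(u)\le\Phi+2\Lambda\tau+1$.

For (c), the optimality of $x$ gives $S(u)-\tau F(u)\le\Phi-\tau\omega(\|u-x\|_x)$. With $\lambda=|G|/\tau\le1/4$, the update of $S$ therefore adds to $\Phi$ at most
$$-\Gamma+\tau\sup_{s\ge0}\{\lambda s-\omega(s)\}=-\Gamma+\tau\big(-\lambda-\log(1-\lambda)\big)\le-\Gamma+|G|^2/\tau .$$

The proof of Theorem 2 now gives $\mathbb ER=O(\sqrt T)$ and $\mathbb EC=O(\sqrt{VkT})$, this time with $V=O(\log^4T)$. ∎
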